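\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\e}{\varepsilon}
\newcommand{\hd}{\hat\delta}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\Large\bf Arbitrarily Many Dividend Bands for a Compound Poisson Process with Completely Monotone Claims under a Vasicek Interest Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{135mm}
{\bf Abstract}\;\; We consider dividends paid at a bounded rate from a compound Poisson surplus. Under constant or geometric Brownian discounting, a single threshold is known to be optimal when the claim density is completely monotone and the dividend cap is below the premium rate. We show that these hypotheses put no bound on the number of dividend bands under a Vasicek interest rate. Fix any Vasicek rate that has positive long-term yield and is independent of the claims. For every $n\ge2$ we construct a model with positive safety loading, a cap below the premium rate and a mixture of $n$ exponential claim laws, in which no strategy with fewer than $n$ payout bands is optimal from any initial state. We also give one explicit completely monotone claim law for which the number of bands is unbounded as the claim intensity, the premium and the cap vary. In contrast, for exponential claims the value function is concave in the surplus whenever the premium rate is at least the cap and at least the mean claim outflow.

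\vspace{3mm}
{\bf Keywords:} Optimal dividends, Vasicek model, Band strategy, Threshold strategy, Completely monotone density, Compound Poisson process
\end{minipage}
\end{center}

\section{Introduction}
A central question in the dividend problem of De Finetti \cite{DF} is when the optimal strategy has a simple form. For a compound Poisson surplus with exponential claims, a constant interest rate and a bounded dividend rate, Gerber and Shiu \cite{GS} proved that it is a threshold strategy. For general claims one needs band strategies, see Azcue and Muler \cite{AM05,AM12} and the examples of Albrecher and Garcia Flores \cite{AG}. The standard hypothesis that excludes several bands is complete monotonicity of the claim density, which means that the claim law is a mixture of exponential laws. It was introduced by Loeffen \cite{L} for unrestricted dividends. Kyprianou, Loeffen and P\'erez \cite{KLP} proved that it makes a threshold optimal when the dividend rate is capped below the premium rate.

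Simple strategies also appear in many models with random interest. Jiang \cite{J} obtained regime-dependent barriers for completely monotone jumps. Bandini, De Angelis, Ferrari and Gozzi \cite{BDFG} obtained a rate-dependent barrier for a Brownian surplus and a CIR rate. Eisenberg \cite{E15} discounted the dividends of a Brownian surplus first by a geometric Brownian motion and then at a Vasicek rate, and Tian and Zhang \cite{TZ} did the same for a compound Poisson surplus. In the first model, with exponential claims and a cap below the premium rate, Tian and Zhang found an optimal threshold. In the Vasicek model they showed that the value function is a viscosity solution of the HJB equation and left the form of the optimal strategy open.

In this paper we ask how far their threshold theorem can be extended. Section 3 recalls that under geometric Brownian discounting it extends to all completely monotone claim densities. In Section 4 we fix an arbitrary independent Vasicek rate with positive long-term yield. Our main result, Theorem \ref{main}, is that complete monotonicity then gives no bound on the number of bands, even when the safety loading is positive and the cap is below the premium rate. For suitable parameters, a mixture of $n$ exponentials requires at least $n$ payout bands, and one fixed completely monotone law requires arbitrarily many. The bands occur at positive values of the interest rate.

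If the cap may exceed the premium rate, we can also prescribe the safety loading (Theorem \ref{large}). With a small claim intensity $\lambda$ and a suitable cap of order $\lambda^{-2}$, the threshold form then fails for exponential claims, and an explicit law needs at least $\frac1{100}\log(1/\lambda)$ bands. On the positive side, Theorem \ref{concave} shows that for exponential claims the value function is concave in the surplus if the premium rate is at least the cap and at least the mean claim outflow.

The bands come from two competing effects. Because a Vasicek rate can become negative, a company with rare claims holds its capital until the rate is high enough. Claims erode a smaller fraction of a larger capital, so a richer company can wait longer. But a capital $x$ takes time $x/M$ to pay out under the cap $M$, and in that time the rate moves by about $\sqrt{x/M}$, so a richer company should start earlier. Lemma \ref{key} compares the two effects. For a mixture of exponentials with widely separated means, they dominate in turn.

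\section{Problem Formulation}
Let $S_t=\sum_{k=1}^{N(t)}Y_k$ be a compound Poisson process with intensity $\lambda>0$. Its claims are positive, with distribution function $G$ and finite mean $\mu$. Let $B$ be a Brownian motion independent of $S$. An admissible strategy is a process $L_t=\int_0^tl_s\,ds$, where $l$ takes values in $[0,M]$ and is predictable for the filtration $(\mathcal F_t)$ of $(B,S)$. For initial capital $x\ge0$ and premium rate $c>0$, the surplus and the ruin time are
\[
X_t=x+ct-S_t-L_t,\qquad \tau=\inf\{t\ge0:X_t<0\}.
\]
The safety loading is positive if $c>\lambda\mu$. The discounting factor $D_t$ is a functional of a process $r_t$ that is driven by $B$ and starts at $r$. We put
\[
V^L(r,x)=E\Big[\int_0^\tau D_t\,l_t\,dt\Big],\qquad V(r,x)=\sup_LV^L(r,x).
\]
Allowing strategies to use extra randomness independent of $(B,S)$ does not change $V$, as one sees by conditioning on it.

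\begin{defn}\label{band}
An admissible strategy is an $n$-band strategy if there are Borel functions $0=y_0\le y_1\le\dots\le y_{2n}\le y_{2n+1}=\infty$ from $\R$ to $[0,\infty]$ such that, almost surely and for almost every $t<\tau$,
\[
l_t=\begin{cases}M,& y_i(r_t)<X_t<y_{i+1}(r_t),\ i\text{ odd},\\
0,& y_i(r_t)<X_t<y_{i+1}(r_t),\ i\text{ even}.\end{cases}
\]
We call the intervals with odd $i$ payout bands and the others retention bands.
\end{defn}

Bands may be empty and may depend on the interest rate in any measurable way. Nothing is required on their boundaries. Every threshold strategy, with a constant or rate-dependent threshold, is a $1$-band strategy.

\section{Discounting by a Geometric Brownian Motion}
We first record the benchmark, which is a direct consequence of known results. In this section $r_t=r+mt+\delta B_t$ and $D_t=e^{-r_t}$.

\begin{prop}\label{gbm}
If $m>\delta^2/2$, $M<c$ and $G$ has a completely monotone density, then a constant threshold strategy is optimal.
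\end{prop}
\begin{proof}
Write $D_t=e^{-r}e^{-qt}\exp(-\delta B_t-\delta^2t/2)$ with $q=m-\delta^2/2$, and use the last factor as a density on $\mathcal F_t$. Under the new measure $S$ keeps its law and is independent of $B$. So $B$ is only extra randomness, and we have the problem with constant discount rate $q>0$. For that problem the assertion is \cite[Theorem 1]{KLP}.
\end{proof}

\section{Discounting at an Ornstein--Uhlenbeck Rate}
From now on
\[
dr_t=a(\hat b-r_t)\,dt+\hd\,dB_t,\qquad D_t=\exp\Big(-\int_0^tr_s\,ds\Big).
\]
The constants $a,\hat b,\hd>0$ are arbitrary but fixed. As in \cite{TZ}, we assume throughout that the long-term yield is positive:
\[
b:=\hat b-\frac{\hd^2}{2a^2}>0.
\]
Integrating the equation of $r_t$ gives
\[
D_t=e^{-bt}\,e^{(r_t-r)/a}\exp\Big(-\frac{\hd}{a}B_t-\frac{\hd^2}{2a^2}t\Big).
\]
When the last factor is used as a density, $r_t$ is again an Ornstein--Uhlenbeck process. Hence for every $p\ge0$ there is $C_p$ such that
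\begin{equation}\label{mom}
E\big[D_te^{p|r_t|}\big]\le C_p\,e^{C_p|r|}e^{-bt}.
\end{equation}
In particular $V(r,x)\le Ce^{C|r|}$. We apply It\^o's formula only to functions that, together with their first derivatives, grow at most exponentially in $r$. The stochastic integrals are then martingales, and by \eqref{mom} the terms at time infinity vanish.

Put $\A f=\frac{\hd^2}{2}f_{rr}+a(\hat b-r)f_r-rf$. The HJB equation of \cite{TZ} is
\begin{equation}\label{hjb}
\A V+cV_x-\lambda V+\lambda\int_0^xV(r,x-y)\,dG(y)+\max_{0\le l\le M}l(1-V_x)=0.
\end{equation}
We shall use the dynamic programming principle behind it (see \cite{AM05,TZ}): for every finite stopping time $T$,
\begin{equation}\label{dpp}
V(r,x)=\sup_LE\Big[\int_0^{T\wedge\tau}D_tl_t\,dt+D_TV(r_T,X_T)\one_{\{T<\tau\}}\Big].
\end{equation}
For each $L$ the expectation in \eqref{dpp} is at least $V^L(r,x)$.

\subsection{The Value Function and the Number of Bands}
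The maximizer in \eqref{hjb} is $M$ where $V(r,x)-x$ decreases in $x$, and $0$ where it increases. We therefore count the oscillations of this function.

\begin{defn}\label{count}
Let $H(r,x)=V(r,x)-V(r,0)-x$. We denote by $\N(r)$ the supremum of all $n$ for which there are points $0<x_0<x_1<\dots<x_{2n-1}$ with
\begin{equation}\label{alt}
(-1)^i\big[H(r,x_i)-H(r,x_{i-1})\big]>0,\qquad i=1,\dots,2n-1.
\end{equation}
\end{defn}

\begin{lem}\label{reg}
The function $V$ is nondecreasing in $x$, convex in $r$ and locally Lipschitz on $\R\times[0,\infty)$.
\end{lem}
\begin{proof}
Monotonicity is clear. Replacing $r$ by $r'$ leaves $X$ unchanged and multiplies $D_t$ by $\exp\{-(r'-r)(1-e^{-at})/a\}$. So $V$ is a supremum of convex functions of $r$, and $V(r',x)\ge e^{-|r'-r|/a}V(r,x)$. Paying nothing up to time $h$ and using Jensen's inequality, we get
\[
V(r,x)\ge e^{-\lambda h}E\big[D_hV(r_h,x+ch)\big]\ge e^{-\lambda h}E[D_h]\,V(\bar r,x+ch),
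\]
where $\bar r=E[D_hr_h]/E[D_h]=r+O(h)$. Thus $V(r,x)\ge(1-Ch)V(r,x+ch)$, locally uniformly in $r$.
\end{proof}

We now show that $\N$ is a lower bound for the number of bands. In place of smoothness of $V$ we use the parabolic Aleksandrov theorem of Krylov \cite[Appendix 2]{K}. It says that a continuous function $u(r,x)$, convex in $r$ and monotone in $x$, has at almost every point an expansion
\begin{equation}\label{taylor}
u(r+s,x+y)=u+u_xy+u_rs+\tfrac12u_{rr}s^2+o(|y|+s^2).
\end{equation}

\begin{lem}\label{need}
Suppose that $G$ has a strictly positive density on $(0,\infty)$, and that \eqref{alt} holds for some rate and some $n\ge2$. Then no $(n-1)$-band strategy is optimal from an initial state $(r,x)$ with $x>x_{2n-1}$. If $M<c$, no such strategy is optimal from any initial state.
\end{lem}
\begin{proof}
First let the initial state $(r,x)$, $x>0$, be a point at which $V$ has the expansion \eqref{taylor}. Let $R_h(L)$ be the expectation in \eqref{dpp} with $T=h$. The point $\hat X_h=x+ch-L_h$ is within $O(h)$ of $x$. One claim occurs in $[0,h]$ with probability $\lambda h+O(h^2)$, and two or more with probability $O(h^2)$, independently of $B$. Since $V$ and $G$ are continuous, we have, uniformly in $L$,
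\[
R_h(L)=E[L_h]+E\big[D_hV(r_h,\hat X_h)\big]+\lambda h\Big(\int_0^xV(r,x-y)\,dG(y)-V(r,x)\Big)+o(h).
\]
Inserting \eqref{taylor} gives $R_h(L)=V(r,x)+Ah+(1-V_x)E[L_h]+o(h)$, with a number $A$ that does not depend on $L$. By \eqref{dpp}, $A=-M(1-V_x)^+$. Hence
\begin{equation}\label{gap}
V(r,x)-V^L(r,x)\ge hM(1-V_x)^+-(1-V_x)E[L_h]+o(h).
\end{equation}

Now fix the boundary functions of an $(n-1)$-band strategy, and put $J_i=(x_{i-1},x_i)$. By continuity, \eqref{alt} holds for all $r$ in an open interval $I$. Let $r\in I$. If every odd $J_i$ met a payout band and every even $J_i$ met a retention band, there would be $n$ different payout bands. So, up to finitely many points, some odd $J_i$ is covered by retention bands or some even $J_i$ is covered by payout bands. By \eqref{alt} and absolute continuity, $V_x<1$ on a set of positive measure in each odd $J_i$, and $V_x>1$ on such a set in each even $J_i$.

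By Fubini's theorem and countable additivity we can therefore choose an open interval $J\subset(0,x_{2n-1})$ with rational ends, and $\ell\in\{0,M\}$, with the following property. If $R$ is the Borel set of rates for which $J$ lies in one band with prescribed dividend rate $\ell$, then
\[
\Lambda=\{(r,x)\in R\times J:\ M(1-V_x)^+>\ell(1-V_x)\}
\]
has positive Lebesgue measure. Removing a null set, we may assume that at each $(r,x)\in\Lambda$ the expansion \eqref{taylor} holds and $r$ is a density point of $R$. From such a point $P(r_t\notin R)\to0$ as $t\to0$, and for a short time $X_t$ stays in $J$ unless a claim arrives. Every strategy with the given bands thus has $E[L_h]=\ell h+o(h)$. By \eqref{gap} it is not optimal from any point of $\Lambda$.

Finally take a general initial state, and let $T_1$ be the first claim time. If $x>x_{2n-1}$, consider the event $\{T_1<(x-x_{2n-1})/M\}$. If $M<c$, consider $\{T_1>x_{2n-1}/(c-M)\}$. On either event there is no ruin before $T_1$, and $X_{T_1-}>x_{2n-1}$. Given $T_1$, the rate $r_{T_1}$ has a strictly positive density. Given $(T_1,B)$, on this event $X_{T_1}$ has a strictly positive density on $J$. So with positive probability $T_1<\tau$ and $(r_{T_1},X_{T_1})\in\Lambda$. Conditionally on $\mathcal F_{T_1}$, the strategy after $T_1$ is admissible and has the same bands. Its return is at most $V(r_{T_1},X_{T_1})$, with strict inequality on $\Lambda$. By \eqref{dpp}, $V^L(r,x)<V(r,x)$.
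\end{proof}

\subsection{An Auxiliary Stopping Problem}
The function $v_\kappa$ below is the value of paying one unit at a freely chosen time when the discount rate is $r_t+\kappa$. For $\kappa=0$ this timing problem underlies the consumption problem solved by Eisenberg \cite{E18}. We need its dependence on $\kappa$. For $\kappa>-b$ put
\[
\psi_\kappa(r)=e^{-r/a}\int_0^\infty s^{(b+\kappa)/a-1}e^{sz-s^2/2}\,ds,\qquad z=\frac{\sqrt{2a}}{\hd}\Big(r-\hat b+\frac{\hd^2}{a^2}\Big).
\]

\begin{lem}\label{stop}
The function $\psi_\kappa$ has a unique minimum point $\rho(\kappa)$. It is smooth in $\kappa$, with $\rho'(\kappa)<0$ and $\rho(\kappa)+\kappa>0$. The function
\[
v_\kappa(r)=\psi_\kappa\big(r\wedge\rho(\kappa)\big)\big/\psi_\kappa\big(\rho(\kappa)\big)
\]
is $C^1$ and piecewise $C^2$, with $1\le v_\kappa(r)\le e^{(\rho(\kappa)-r)^+/a}$ and $|v_\kappa'|\le v_\kappa/a$. Moreover
\begin{align}
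\A v_\kappa(r)&=\kappa v_\kappa(r)-(r+\kappa)\one_{\{r>\rho(\kappa)\}},\qquad r\ne\rho(\kappa),\label{Av}\\
v_\kappa(\rho(\kappa)-h)&=1+(\rho(\kappa)+\kappa)h^2/\hd^2+O(h^3),\qquad h\downarrow0,\label{vexp}
\end{align}
the latter locally uniformly in $\kappa$. If $T$ is the first time at which $r_t$ reaches a level $y\ge r$, then
\begin{equation}\label{hit}
E\big[e^{-\kappa T}D_T\big]=\psi_\kappa(r)/\psi_\kappa(y).
\end{equation}
\end{lem}
\begin{proof}
Let $\phi(z)$ be the integral in the definition of $\psi_\kappa$. Integration by parts gives $a(\phi''-z\phi')=(b+\kappa)\phi$, and hence $\A\psi_\kappa=\kappa\psi_\kappa$. As a function of $r$, $\psi_\kappa$ is a mixture of exponentials with exponents of both signs. So $\psi_\kappa''>0$, and $\psi_\kappa$ has a unique minimum point. There the equation reads $\frac{\hd^2}2\psi_\kappa''=(\rho(\kappa)+\kappa)\psi_\kappa$. This gives $\rho(\kappa)+\kappa>0$ and \eqref{vexp}. Equation \eqref{Av} is immediate.

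Regard $s$ as a random variable with density proportional to the integrand. Then
\[
\partial_r\log\psi_\kappa=-\frac1a+\frac{\sqrt{2a}}{\hd}E[s],
\]
which gives the bounds on $v_\kappa$ and $v_\kappa'$. The derivatives of this expression in $r$ and in $\kappa$ are positive multiples of $\operatorname{Var}(s)$ and of $\operatorname{Cov}(s,\log s)$. Both are positive, so by the implicit function theorem $\rho$ is smooth and $\rho'<0$.

On $(-\infty,y]$ we have $\psi_\kappa+|\psi_\kappa'|\le Ce^{-r/a}$. Thus $e^{-\kappa t}D_t\psi_\kappa(r_t)$, stopped at $T$, is a martingale. By \eqref{mom} its expectation on $\{T>t\}$ is $O(e^{-(b+\kappa)t})$, and \eqref{hit} follows.
\end{proof}

We write $r_*=\rho(0)$. By the lemma, $r_*>0$.

\subsection{Estimates for Rare Claims}
Fix $c_0,\gamma>0$. For small $\e>0$ consider the parameters and the initial rate
\begin{equation}\label{scale}
\lambda=\frac{\hd\,\e}{|\rho'(0)|},\qquad c=c_0\lambda,\qquad M=\frac{\gamma^2}{\e^2},\qquad r=\rho(\lambda).
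\end{equation}
Define
\[
\Delta(x)=\frac1x\int_0^xG(y)\,dy,\qquad \Theta(x)=\frac{\gamma\,\Delta(x)}{\sqrt x}.
\]
Since $E[Y_1\wedge x]=x(1-\Delta(x))$, claims erode a capital $x$ at the relative rate $\lambda(1-\Delta(x))$. The function $\Theta$ is the ratio of the two effects described in the introduction.

\begin{lem}\label{key}
Let $G$ be H\"older continuous with exponent $\frac12$, and let $\bar x>0$. There is a constant $C$ such that, under \eqref{scale}, for all small $\e$ and all $x\in(0,\bar x]$,
\[
\frac{r_*x^2}{M}\Big(\Theta(x)^2-\frac12\Big)-C\e^{9/4}\le H(r,x)\le\frac{r_*x^2}{M}\Big(\Theta(x)^2+\frac8{15}\Theta(x)-\frac14\Big)+C\e^{9/4}.
\]
\end{lem}
\begin{proof}
Write $\Delta=\Delta(x)$ and $\Theta=\Theta(x)$. All constants are independent of $\e$, $x$ and the strategies. We use $\kappa=\lambda(1-\Delta)$ for the lower bound and $\kappa=\lambda(1-\Delta)-\e^{5/4}$ for the upper bound. As $\Delta\le\Delta(\bar x)<1$, in both cases $0<\kappa\le\lambda$ for small $\e$, so that $r\le\rho(\kappa)$. By \eqref{scale} and \eqref{vexp},
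\begin{equation}\label{lead}
\rho(\kappa)-r=\hd\e\Delta+O(\e^{5/4}),\qquad xv_\kappa(r)=x+\frac{r_*x^2}{M}\Theta^2+O(\e^{9/4}).
\end{equation}

\medskip\noindent\emph{The lower bound.}
Let $T$ be the first time at which $r_t$ reaches $\rho(\kappa)$. By \eqref{hit} with the parameters $0$ and $-b/2$, both $E[D_T]$ and $E[e^{bT/2}D_T]$ are $1+O(\e)$. Since $T^p\le C_p(e^{bT/2}-1)$ for $p\ge1$, we obtain
\begin{equation}\label{Tmom}
E[D_T]=1+O(\e),\qquad E[D_TT^p]=O(\e)\quad(p\ge1).
\end{equation}

Let $L^0$ be any strategy for the initial capital $0$, with $l^0=0$ after its ruin time $\tau^0$. Then $L^0_t\le ct$ for all $t$. For the initial capital $x$ we use $L=L^0+L^1$. The extra payment $L^1$ starts at time $T$ and runs at rate $M-l^0_t$ for as long as
\[
\xi_t:=(x-S_t-L^1_t)^+
\]
is positive. Since $L^1\le x$, we have $\tau\ge\tau^0$. While $\xi_t>0$ we also have $X_t=\xi_t+ct-L^0_t>0$. So all payments of $L^0$ and $L^1$ are made before $\tau$. A claim at time $t$ lowers $\xi$ by at most $\xi_{t-}$, and integration by parts gives
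\begin{equation}\label{low1}
V(r,x)-V^{L^0}(r,0)\ge E\int_T^\infty D_t\,dL^1_t\ge E[D_T\xi_T]-E\int_T^\infty D_t(|r_t|+\lambda)\xi_t\,dt.
\end{equation}

We have $E(x-S_t)^+\ge x-\lambda tE[Y_1\wedge x]=x(1-\kappa t)$, and $S$ is independent of $(T,D_T)$. By \eqref{hit} and \eqref{Tmom},
\[
E[D_T\xi_T]\ge xE\big[D_T(e^{-\kappa T}-\kappa^2T^2/2)\big]=xv_\kappa(r)-O(\e^3).
\]
Next, $L^0_t\le ct$ implies $\xi_{T+s}\le(x+cT-(M-c)s)^+$. For the rate started at $\rho(\kappa)$ we have $E[D_s(|r_s|+\lambda)]\le r_*+C\e+C\sqrt s$ for all $s\ge0$. By the strong Markov property at $T$ and \eqref{Tmom}, the last expectation in \eqref{low1} is at most
\[
E\Big[D_T\Big((r_*+C\e)\frac{(x+cT)^2}{2(M-c)}+C\frac{(x+cT)^{5/2}}{(M-c)^{3/2}}\Big)\Big]=\frac{r_*x^2}{2M}+O(\e^3).
\]
Taking the supremum over $L^0$ and using \eqref{lead} proves the lower bound.

\medskip\noindent\emph{The upper bound.}
Write $v=v_\kappa$. We begin with a rough estimate. Apply It\^o's formula to $D_tv(r_t)X_t\one_{\{t<\tau\}}$ from a state $(r',y)$ with $0\le y\le\bar x$. Claims only decrease this process, $v\ge1$ and $\A v\le\kappa v$. Together with \eqref{mom} this gives
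\begin{equation}\label{rough}
V(r',y)\le yv(r')+E\int_0^\infty D_tv(r_t)\big(c+\kappa(y+ct)\big)dt\le yv(r')+\e w(r'),
\end{equation}
where $w(r')=Ce^{C|r'|}$.

Let $L$ be any strategy for the initial capital $x$. For the initial capital $0$ use $L^0=(L-x)^+$, with surplus $X^0$ and ruin time $\tau^0$. Then
\[
X_t-X^0_t=\eta_t:=(x-L_t)^+,\qquad\tau^0\le\tau.
\]
Let $\sigma$ be the smaller of $\tau^0$ and the first zero of $\eta$. For $t<\sigma$ we have $L^0_t=0$ and $0\le X^0_t\le ct$. The two surpluses agree once $\eta$ vanishes. So $\tau^0<\tau$ can happen only if $\tau^0=\sigma$ is the time of a claim with size in $(X^0_{\sigma-},X^0_{\sigma-}+\eta_\sigma]$. By the compensation formula,
\[
V^L(r,x)\le V(r,0)+E\int_0^\sigma D_t\Big[l_t+\lambda\int_{X^0_t}^{X^0_t+\eta_t}V(r_t,X^0_t+\eta_t-y)\,dG(y)\Big]dt.
\]
It\^o's formula for $D_tv(r_t)\eta_t\one_{\{t<\sigma\}}$ gives
\[
0=xv(r)+E\int_0^\sigma D_t\Big[\eta_t\A v(r_t)-l_tv(r_t)-\lambda\eta_tv(r_t)\big(1-G(X^0_t)\big)\Big]dt.
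\]
For $u\ge0$ and $0\le\eta\le x$, the H\"older condition and the monotonicity of $\Delta(\cdot)$ give
\begin{align*}
\int_u^{u+\eta}(u+\eta-y)\,dG(y)-\eta\big(1-G(u)\big)&=-\int_u^{u+\eta}\big(1-G(y)\big)dy\\
&\le-\eta(1-\Delta)+C\eta\sqrt u,
\end{align*}
and also $G(u+\eta)-G(u)\le C\sqrt\eta$. We add the two relations above and insert these bounds, together with \eqref{Av}, \eqref{rough} and $v\ge1$. The result is
\begin{equation}\label{up1}
V^L(r,x)-V(r,0)\le xv(r)-I_1+I_2,
\end{equation}
where
\begin{align*}
I_1&=E\int_0^\sigma D_t\,\eta_t(r_t+\kappa)\one_{\{r_t>\rho(\kappa)\}}dt,\\
I_2&=E\int_0^\sigma D_t\Big[\eta_tv(r_t)\big(C\e^{3/2}\sqrt t-\e^{5/4}\big)+C\e^2w(r_t)\sqrt{\eta_t}\Big]dt.
\end{align*}

To bound $I_2$, use $\sqrt\eta\le\e^{1/2}+\e^{-1/2}\eta$ and $v\ge1$. With $Z_t=C(\sqrt t+w(r_t))$, the bracket is at most
\[
\eta_tv(r_t)\big(\e^{3/2}Z_t-\e^{5/4}\big)+C\e^{5/2}w(r_t)\le\e^{5/2}\big(\bar x\,v(r_t)Z_t^5+Cw(r_t)\big).
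\]
The last step is checked separately for $Z_t\le\e^{-1/4}$ and $Z_t>\e^{-1/4}$. By \eqref{mom}, $I_2\le C\e^{5/2}$.

The integrand of $I_1$ is nonnegative. If $t<x/M$ and no claim has occurred by time $t$, then $t<\sigma$ and $\eta_t\ge x-Mt$. Hence
\[
I_1\ge(\rho(\kappa)+\kappa)\int_0^{x/M}(x-Mt)\,e^{-\lambda t}E\big[D_t\one_{\{r_t>\rho(\kappa)\}}\big]dt.
\]
Here $t=O(\e^2)$. So $E|D_t-1|=O(\e^2)$, and $r_t$ is normal with mean $r+O(\e^2)$ and variance $\hd^2t(1+O(\e^2))$. The standard normal density is at most $1/\sqrt{2\pi}<2/5$. By \eqref{lead}, for small $\e$,
\[
e^{-\lambda t}E\big[D_t\one_{\{r_t>\rho(\kappa)\}}\big]\ge\frac12-\frac25\cdot\frac{\e\Delta+C\e^{5/4}}{\sqrt t}-C\e^2.
\]
Since $\int_0^{x/M}(x-Mt)\,t^{-1/2}dt=\frac43x^{3/2}M^{-1/2}$ and $\rho(\kappa)+\kappa=r_*+O(\e)$, we obtain
\[
I_1\ge\frac{r_*x^2}{M}\Big(\frac14-\frac8{15}\Theta\Big)-C\e^{9/4}.
\]
Now \eqref{up1} and \eqref{lead} give the upper bound.
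\end{proof}

Because $\frac1{16}+\frac2{15}-\frac14<-\frac1{20}$, the lemma has the following consequence. There is $C_1$ such that, for small $\e$ and $C_1\e^{1/8}\le x\le\bar x$,
\begin{equation}\label{sign}
\Theta(x)\ge1\ \Longrightarrow\ H(r,x)>0,\qquad\quad\Theta(x)\le\tfrac14\ \Longrightarrow\ H(r,x)<0.
\end{equation}

\subsection{Constructing the Examples}
We make $\Theta$ oscillate by means of a lacunary series of Weierstrass type. Let $Q=400$. For $1\le n\le\infty$ define
\[
G_n(y)=\frac1{A_n}\sum_{k=1}^nQ^{-k}\big(1-e^{-Q^{2k}y}\big),\qquad A_n=\sum_{k=1}^nQ^{-k}.
\]
We first allow the cap to exceed the premium rate.

\begin{thm}\label{large}
Fix a safety loading $\theta>0$ and let $c=(1+\theta)\lambda\mu$. For each claim law below there is $K>0$ such that, with $M=K\lambda^{-2}$ and all sufficiently small $\lambda$, the rate $r=\rho(\lambda)$ is positive and the stated bound holds.
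\begin{enumerate}
\item[(i)] If $G$ has a bounded density, in particular if it is exponential, then $\N(r)\ge2$.
\item[(ii)] If $G=G_n$ with $n<\infty$, then $\N(r)\ge n+1$.
\item[(iii)] If $G=G_\infty$, then $\N(r)\ge\frac1{100}\log(1/\lambda)$.
\end{enumerate}
\end{thm}
\begin{proof}
We use \eqref{scale} with $c_0=(1+\theta)\mu$, so that choosing $K$ amounts to choosing $\gamma$. Note that $\rho(\lambda)\to r_*>0$. Suppose that $H(r,\cdot)$ has the signs $-,+,\dots,+,-$ at points $x_1<\dots<x_{2k-1}$. Since $H$ is continuous and $H(r,0)=0$, we can add a small $x_0>0$ and conclude that $\N(r)\ge k$.

In case (i), $\Theta(x)\to0$ both as $x\to0$ and as $x\to\infty$. Choose $\gamma$ so that $\Theta\ge1$ at some point. Then \eqref{sign} gives three points with the signs $-,+,-$.

For $n\le\infty$ the function $G_n$ is concave, and
\[
G_n(y)\le A_n^{-1}\sum_kQ^{-k}\min\{1,Q^{2k}y\}\le C\sqrt y.
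\]
So it is H\"older continuous with exponent $\frac12$. Take $\gamma=3A_n$ and $\bar x=1$. Then
\[
\Theta(x)=3\sum_{k=1}^n\chi(Q^{2k}x),\qquad\chi(u)=\frac1{\sqrt u}\Big(1-\frac{1-e^{-u}}u\Big).
\]
We have $\chi(1)=1/e$ and $0<\chi(u)\le\min\{u^{-1/2},\frac12u^{1/2}\}$. If $i$ is even and $2\le i\le2n$, then $\Theta(Q^{-i})\ge3/e>1$. If $i$ is odd, the numbers $Q^{2k-i}$ are distinct odd powers of $Q$, and
\[
\Theta(Q^{-i})\le3\cdot\frac32\sum_{j\ge0}Q^{-j-1/2}=\frac{90}{399}<\frac14.
\]
By \eqref{sign}, $H(r,Q^{-i})$ has the sign $(-1)^i$ whenever $1\le i\le2n+1$ and $Q^{-i}\ge C_1\e^{1/8}$. For finite $n$ this proves (ii). For $n=\infty$ the number of odd $i$ in this range is at least $\log(1/\e)/(16\log Q)-C$. Since $16\log Q<96$, this proves (iii).
\end{proof}

To bring the cap below the premium rate, we add frequent small claims together with the premium that pays for them.

\begin{lem}\label{stab}
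Let $S^j$ be compound Poisson claim processes independent of $(B,S)$, and let $d_j\ge0$. Assume that $\sup_{t\le T}|d_jt-S^j_t|\to0$ in probability for every $T$. Let $V^j$ be the value function for the claims $S+S^j$, the premium rate $c+d_j$ and the cap $M$. Then $V^j(r,x)\to V(r,x)$ for all $r$ and all $x>0$. In particular, if $\N(r)\ge n$ for $V$, the same holds for $V^j$ when $j$ is large.
\end{lem}
\begin{proof}
In both problems we may use the filtration of $(B,S,S^j)$. For $V$, the process $S^j$ is independent randomness. For $V^j$, the splitting of $S+S^j$ into its two parts can be generated by marking the claims with independent uniform variables.

Fix $0<h<x$ and $T$, and let $\Omega_j=\{\sup_{t\le T}|d_jt-S^j_t|\le h\}$. On $\Omega_j$, for any $L$, the perturbed surplus started at $x$ lies up to time $T$ between the original surpluses started at $x-h$ and $x+h$. Since $\Omega_j$ is independent of $B$, \eqref{mom} gives
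\[
V(r,x-h)-e_j\le V^j(r,x)\le V(r,x+h)+e_j,\qquad e_j=C\big(P(\Omega_j^c)+e^{-bT}\big).
\]
Let $j\to\infty$, then $T\to\infty$ and $h\to0$. The last assertion holds because \eqref{alt} consists of finitely many strict inequalities between values of $V$ at positive surplus levels.
\end{proof}

Our last claim law consists of copies of $G_\infty$ at widely separated scales:
\[
G_*(y)=\sum_{i\ge1}w_i\,G_\infty(y/s_i),\qquad s_i=4^{i^2},\qquad w_i=\frac{s_i^{-3/2}}{\sum_{k\ge1}s_k^{-3/2}}.
\]
It is a countable mixture of exponential laws, so its density is completely monotone. It has a finite mean and does not depend on the interest rate model. We can now state the main result.

\begin{thm}\label{main}
Let $a,\hat b,\hd>0$ satisfy $\hat b>\hd^2/(2a^2)$, and let $n\ge2$. There are a claim law $G$ with a completely monotone density and parameters $\lambda,c,M$ with
\[
M<c,\qquad\lambda\mu<c,
\]
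such that $\N(r)\ge n$ on an open interval of positive rates, and no strategy with fewer than $n$ payout bands is optimal from any initial state. The law $G$ can be chosen in either of the following ways.
\begin{enumerate}
\item[(i)] $G$ is a mixture of $n$ exponential laws, as close as we wish in total variation to the exponential law with mean $1$.
\item[(ii)] $G=G_*$, the same law for all $n$ and all $a,\hat b,\hd$.
\end{enumerate}
\end{thm}
\begin{proof}
By continuity and Lemma \ref{need}, it suffices to obtain $\N(r)\ge n$ at one rate $r>0$. Multiplying the claims, $c$, $M$ and $x$ by one constant multiplies $V$ by that constant. So $\N$ does not depend on the unit of money.

(i) Theorem \ref{large}(ii) gives a model with claim law $G_{n-1}$, positive loading and $\N(r)\ge n$ at some $r>0$. Let $S^j$ have intensity $jM$ and exponential claims of mean $1/j$, and let $d_j=M$. Then $d_jt-S^j_t$ is a martingale with variance $2Mt/j$. By Doob's inequality Lemma \ref{stab} applies, so $\N(r)\ge n$ in the perturbed model for large $j$. Its premium rate $c+M$ exceeds both the cap $M$ and the mean claim outflow $\lambda\mu+M$. Its claim law is a mixture of $n$ exponentials, in which the new component has weight $jM/(jM+\lambda)\to1$. Finally take $1/j$ as the unit of money.

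(ii) Theorem \ref{large}(iii) gives a model $(\lambda,c,M)$ with claim law $G_\infty$, positive loading and $\N(r)\ge n$ at some $r>0$. Let $Y$ have the law $G_\infty$. Consider claims with law $G_*$ and intensity $\lambda/w_j$, measured in the unit $s_j$. Put $u_i=s_i/s_j$. The claims form independent streams, of which the $i$th has intensity $\lambda u_i^{-3/2}$ and claims distributed as $u_iY$. The $j$th stream is the claim process of the given model. Let $S^j$ be the sum of the others, and let
\[
d_j=\lambda E[Y]\sum_{i\ne j}u_i^{-1/2}
\]
be its mean outflow. The compensated sum of the streams with $i<j$ is a martingale with variance
\[
\lambda tE[Y^2]\sum_{i<j}u_i^{1/2}\longrightarrow0\qquad(j\to\infty).
\]
The compensated sum of the streams with $i>j$ has expected total variation on $[0,t]$ at most
\[
2\lambda tE[Y]\sum_{i>j}u_i^{-1/2}\longrightarrow0.
\]
So Lemma \ref{stab} applies. The premium rate $c+d_j$ exceeds the mean claim outflow $\lambda E[Y]+d_j$. It also exceeds $M$ for large $j$, because $d_j\to\infty$.
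\end{proof}

Each of these surplus models satisfies the hypotheses on $G$, $M$ and $c$ in Proposition \ref{gbm}. The extra bands are therefore caused by the interest rate.

\subsection{Exponential Claims}
By Theorem \ref{main}, two exponential components suffice to destroy the threshold form when $M<c$ and the loading is positive. We show that one component does not. The proof propagates concavity together with the inequality $f'(0)\le\beta f(0)$. The same pair of properties is used by Miao \cite[Lemma 4.2]{M} for unrestricted dividends in a renewal model with a constant positive interest rate. There the inequality comes from discounting. Here the rate changes sign, and we obtain it from the premium.

\begin{thm}\label{concave}
Let $G(y)=1-e^{-\beta y}$ and $c\ge\max\{M,\lambda/\beta\}$. Then $V(r,\cdot)$ is concave for every $r$. Consequently $\N(r)=1$, and the maximizer in \eqref{hjb} can be taken of threshold form in $x$.
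\end{thm}
\begin{proof}
We use a discrete model with $K=\lceil h^{-3/2}\rceil$ periods of length $h$. At time $kh$ a solvent company pays $u_k\in[0,Mh]$, which is discounted by $D_{kh}$. It then receives $ch$ and pays the first claim of the period, if there is one. Ruin is checked at the end of the period. Put $p=1-e^{-\lambda h}$. The values with $k$ periods left satisfy $W_0=0$ and
\[
W_{k+1}(r,x)=\max_{0\le u\le Mh}\big[u+g(x+ch-u)\big],
\]
where, with $f(x)=E[D_hW_k(r_h,x)]$,
\[
g(x)=(1-p)f(x)+p\int_0^xf(x-y)\beta e^{-\beta y}dy,\qquad x\ge0.
\]
Here $x+ch-u\ge0$ because $M\le c$.

Let $\mathcal C$ be the convex cone of nonnegative concave functions on $[0,\infty)$ with $f(x)\le f(0)(1+\beta x)$. We show by induction that $W_k(r,\cdot)\in\mathcal C$ for all $r$, provided $ch\le1/\beta$. If this holds for $k$, then $f\in\mathcal C$. Extend $f$ to a concave function on $\R$ by $f(x)=f(0)(1+\beta x)$ for $x<0$. By lack of memory, $E[f(x-Y_1)\one_{\{Y_1>x\}}]=0$ for $x\ge0$. Therefore
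\[
g(x)=(1-p)f(x)+pE[f(x-Y_1)]
\]
extends $g$ to a concave function on $\R$, equal to $f(0)(1+\beta x-p)$ for $x\le0$. Then $F(x)=\max_{0\le u\le Mh}[u+g(x+ch-u)]$ is concave on $\R$ and equals $W_{k+1}(r,x)$ for $x\ge0$. Since $p\le\lambda h\le\beta ch$,
\[
F(-1/\beta)\ge g(ch-1/\beta)=f(0)(\beta ch-p)\ge0.
\]
Concavity at the points $-1/\beta<0<x$ now gives $F(0)\ge F(x)/(1+\beta x)$. Thus $W_{k+1}(r,\cdot)\in\mathcal C$.

It remains to let $h\to0$. The event that some period contains two claims is independent of $B$ and has probability at most $K\lambda^2h^2\to0$. By \eqref{mom}, this event and the payments after time $(K-1)h$ contribute $o(1)$, uniformly over strategies. Outside this event we compare the two models as follows.

Given a continuous strategy, take $u_0=0$ and $u_k=L_{kh}-L_{(k-1)h}$. The discrete surplus is then at least $X$ at each grid time. Conversely, given a discrete strategy, start the continuous model at $x+ch$ and spread $u_k$ evenly over $(kh,(k+1)h]$. Throughout that period the continuous surplus is at least the discrete surplus at time $(k+1)h$. In each comparison, payments are delayed by at most $h$, and ruin causes the loss of at most one period's payment. The resulting error is at most
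\[
2Mh\Big(1+E\int_0^\infty|r_t|D_t\,dt\Big)=O(h).
\]
Hence $V(r,x)-o(1)\le W_K(r,x)\le V(r,x+ch)+o(1)$. By Lemma \ref{reg}, $W_K\to V$ pointwise, so $V(r,\cdot)$ is concave. A concave function cannot rise after it has fallen, and $H(r,x)\to-\infty$ as $x\to\infty$. This gives $\N(r)=1$.
\end{proof}

\section{Concluding Remarks}
Suppose that the cap is below the premium rate and the safety loading is positive. Under geometric Brownian discounting with $m>\delta^2/2$, one threshold is then optimal for every mixture of exponential claims. Under a Vasicek rate with positive long-term yield, the threshold form of the HJB maximizer survives for a single exponential, while a mixture of $n$ exponentials can require $n$ payout bands. This holds for every such Vasicek model, however small its volatility. By Theorem \ref{large}(i), the restriction on the cap cannot simply be dropped even for exponential claims.

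Our results concern the exact form of optimal strategies. We prove that strategies with few bands are strictly suboptimal, but we give no lower bound on the size of their loss. The examples with $M<c$ also have a small relative safety loading, and we do not know whether it can be prescribed there, as it can in Theorem \ref{large}.

We have no upper bound on $\N$ for mixtures of two or more exponentials. It would be interesting to know whether $\N(r)\le n$ for every mixture of $n$ exponentials when $c>\max\{M,\lambda\mu\}$. Theorem \ref{concave} proves this for $n=1$, and Theorem \ref{main} shows that no smaller bound is possible.

\end{document}
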